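# Exact Individual Fairness from Triplet Queries via Continuum Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness requires a decision rule to be Lipschitz, on every pair of individuals, with respect to a task-specific similarity metric. When the metric is learned from noisy human judgments, a small estimation error does not give this guarantee. We determine how many judgments do. Consider a rank-$r$ Mahalanobis metric on $p$ Gaussian features, a cohort of $n$ individuals, and $\alpha\,p\,n^{2/r}\log n$ Bradley–Terry triplet queries, with $p$ growing moderately in $n$. We show that the largest metric that can safely be enforced is asymptotically a first passage percolation metric. A polynomial-time algorithm attains it and no learner can guarantee more, up to a factor $1+o(1)$ in the number of queries. For $r\ge2$ there is a sharp transition at a constant $\alpha_c$ determined by the critical intensity of continuum percolation. Below $\alpha_c$, fairness forces a positive fraction of the cohort to receive essentially the same outcome. Above $\alpha_c$, distances survive up to a constant factor. For fixed $p$, we show that $n^{2/r}$ is the threshold for a general class of feature distributions, even with adaptive queries.

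## 1 Introduction

Decisions in lending, hiring and medicine are made about particular people, and guarantees about group averages say little to any one of them. Individual fairness (Dwork et al., 2012) makes a promise to each pair: their outcomes differ by at most a constant times their distance in a similarity metric. The main obstacle to using it is that the metric must be elicited from people.

Olson, Zhang, Deng and Sur (2026) propose a concrete way to do so. Experts are asked which of two individuals is closer to a third, their answers follow a Bradley–Terry model, and the metric is a low-rank Mahalanobis distance. Olson et al. bound the error of a gradient descent estimator in matrix norm. They support the last step, from an accurate metric to a fair classifier, by experiments. In those experiments an averaged measure of fairness transfers well, but the Lipschitz constants under the estimated and true metrics differ by as much as 160%.

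This leaves open the question that motivates the model. *How many expert answers does it take to keep the promise of individual fairness under the true metric, and how much freedom does the decision maker retain?*

A low-rank metric declares many people with very different features to be nearly identical. For such a pair, a small error in the matrix is a large relative error in the distance. A learner must therefore assume that each pair is as close as the data allow. These assumptions interact through the triangle inequality: if each person in a chain might be identical to the next, the whole chain must receive one outcome. Whether such chains cross the population is a question about percolation. We show that percolation gives the exact answer, for all learners.

**Summary of Main Contributions.** Let $n$ be the number of individuals who receive decisions, $m$ the number of queries, $p$ the number of features and $r$ the rank.

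1. Theorem 1 characterizes the fair decision rules attainable with $m=\alpha pn^{2/r}\log n$ queries and Gaussian features. Asymptotically, they are the Lipschitz maps of a first passage percolation metric $d_\alpha$. The upper and lower bounds match in the leading constant.
2. Corollary 2 locates the resulting phase transition and identifies the individuals who must all be treated alike below it. Proposition 3 shows that using the estimated metric as if it were the true one fails until $m$ is of order $pn^{4/r}$.
3. Theorem 4 treats fixed $p$, general feature distributions and adaptive queries. If $m/n^{2/r}\to\infty$, exact fairness costs asymptotically nothing beyond what it costs with a known metric. If $m=O(n^{2/r})$, every reliably fair learner is asymptotically constant.

Thus, for fixed $p$, a budget of $m$ answers can protect about $m^{r/2}$ people. A lower rank means fewer parameters to estimate, but makes fairness more expensive.

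Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm, Section 5 states the results, and Section 6 discusses their scope. The appendices contain the proofs.

## 2 Related Work

**Individual Fairness.** Dwork et al. (2012) compute the best fair rule on a finite cohort by linear programming when the metric is known. Much later work relaxes the guarantee, by averaging over pairs (Kim et al., 2018; Rothblum and Yona, 2018) or by allowing an additive tolerance (Gillen et al., 2018). Mukherjee et al. (2020) and Maity et al. (2021) control the effect of metric error on distributional measures of fairness.

Ilvento (2020) introduced *submetrics*, which never overestimate distances, and noted that an additive error can be removed by subtracting it. Shah (2026) enforces all the constraints in an uncertainty set by shortest paths, and constructs pools on which the cost accumulates along a path. Our algorithm uses both ideas. We determine how much must be subtracted and what survives the shortest-path closure, and we prove that no other method does better. We know of no earlier matching bounds for exact, all-pairs fairness in the Bradley–Terry triplet model.

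**Metric Learning.** Jain et al. (2017) and Olson et al. (2026) bound the error in norm of a Mahalanobis matrix learned from noisy triplets. Kumar and Dasgupta (2024) obtain multiplicative approximations from triplet queries with exact answers. Our results concern the decisions that can be based on the answers, and the cohort size, which plays no role in estimation from independent triplets, becomes the main parameter.

**Percolation.** Meester and Roy (1996) give background on the Boolean model, and Gouéré and Théret (2017) determine when its time constant is positive. Density-dependent limits of shortest paths through random points are known for power-weighted distances (Hwang et al., 2016; García Trillos et al., 2023). Our lower bound needs a version that survives the adversarial deletion of $o(n)$ points. It also uses a normal approximation to a posterior in growing dimension, in the spirit of Ghosal (1997), and the combination of a second moment bound with concentration due to Frieze (1990).

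## 3 Problem Set-Up

Individuals are drawn independently from a distribution $\mathcal D$ on $\mathbb R^p$. The true metric is $d_{K_\star}(x,x')=\|A_\star^\top(x-x')\|$, where $K_\star=A_\star A_\star^\top$ and $A_\star\in\mathbb R^{p\times r}$ has rank $r<p$. The rank is fixed and known. The *cohort* $x_1,\dots,x_n$ consists of the individuals who will receive decisions, and we write $z_i=A_\star^\top x_i$.

The training data are $m$ triplets $(x_t^0,x_t^1,x_t^2)$ of further independent individuals, with independent responses $y_t\in\{-1,1\}$. Put
$$u_t=x_t^1-x_t^2,\qquad v_t=x_t^1+x_t^2-2x_t^0,\qquad M_t=\tfrac12(u_tv_t^\top+v_tu_t^\top).$$
Then $\operatorname{Tr}(M_tK)=u_t^\top Kv_t=d_K^2(x_t^0,x_t^1)-d_K^2(x_t^0,x_t^2)$. As in Olson et al. (2026), the responses satisfy
$$\Pr[y_t=y\mid M_t]=\sigma\big(y\operatorname{Tr}(M_tK_\star)\big),\qquad \sigma(s)=(1+e^{-s})^{-1}.$$

**Definition 1.** A *learner* is any randomized map from the cohort and the training data to a pseudometric $\widehat D$ on $[n]$. Its output is *fair* if $\widehat D(i,j)\le d_{K_\star}(x_i,x_j)$ for all $i,j$.

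This covers every way of making decisions. A rule $\mathcal A$ with outcomes in a metric space $(Y,D)$ induces the pseudometric $D(\mathcal A(x_i),\mathcal A(x_j))/l$. That pseudometric is fair exactly when $\mathcal A$ is $l$-individually fair on the cohort. Conversely, every rule that is $l$-Lipschitz for a fair $\widehat D$ is $l$-individually fair. The goal is to make $\widehat D$ as large as possible while keeping it fair.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean and operator norms, $B(a,h)$ for a closed ball, and $\lesssim$ for inequality up to a constant.

**Assumption 1.** $\mathcal D=\mathcal N(0,\Sigma)$ for some $\Sigma\succ0$, and $A_\star^\top\Sigma A_\star\to\Lambda$ for a fixed $r\times r$ matrix $\Lambda\succ0$. Moreover, $p/\log n\to\infty$ and $p\le n^{1/(10r)}$.

**The limiting metric.** Let $\phi$ be the density of $\mathcal N(0,\Lambda)$. For independent $a\sim\mathcal N(0,2\Lambda)$ and $b\sim\mathcal N(0,6\Lambda)$, define
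$$J=\mathbb E\big[\sigma'(a^\top b)(6aa^\top+2bb^\top)\big],\qquad G=\{\xi\in\mathbb R^r:\xi^\top J\xi\le1\}.$$
The matrix $J$ is the Fisher information that one query carries about the weights of an irrelevant feature.

Given a collection of closed sets in $\mathbb R^r$, called *grains*, the *time* of a polygonal path is its length outside the grains. The *travel time* between two points is the infimum of the time over paths joining them. It is a pseudometric bounded by the Euclidean distance.

Let $T_\lambda$ be the travel time when translates of $G$ are centered at a Poisson process of intensity $\lambda$. By the subadditive ergodic theorem (Kingman, 1973),
$$T_\lambda(0,\ell v)/\ell\to\mu_\lambda(v)\quad\text{in }L^1\text{ as }\ell\to\infty. \tag{1}$$
The *time constant* $\mu_\lambda$ is a deterministic seminorm. It is at most $\|\cdot\|$ and is nonincreasing in $\lambda$. By scaling, grains $\rho G$ at intensity $\lambda/\rho^r$ have the same time constant.

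For $r\ge2$, let $\lambda_c\in(0,\infty)$ be the critical intensity for percolation of unit balls in $\mathbb R^r$. We use the following published result.

> For $r\ge 2$ and unit balls as grains, the time constant is a norm if $\lambda<\lambda_c$ and is zero if $\lambda\ge\lambda_c$. (Gouéré and Théret, 2017, Theorem 2. Their threshold equals $\lambda_c$ for bounded radii by Meester and Roy, 1996, Theorem 3.5.)

The map $J^{1/2}$ sends $G$ to the unit ball and changes lengths by bounded factors. Hence
$$\mu_\lambda\text{ is a norm if }\lambda<\lambda_c\sqrt{\det J},\qquad \mu_\lambda\equiv0\text{ otherwise.} \tag{2}$$
For $r=1$, the travel time is the uncovered length of an interval, so $\mu_\lambda(v)=e^{-2\lambda/\sqrt J}|v|$.

Finally, for $\alpha>0$, define the pseudometric
$$d_\alpha(a,b)=\inf_\gamma\int_0^1\mu_{\alpha^{-r/2}\phi(\gamma(t))}\big(\gamma'(t)\big)\,dt,$$
where $\gamma$ ranges over polygonal paths from $a$ to $b$. Note that $d_\alpha(a,b)\le\|a-b\|$.

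## 4 Algorithm

The algorithm has an estimation step and a certification step. It uses the convex loss
$$L(K)=\frac1m\sum_{t=1}^m\log\big(1+\exp(-y_t\operatorname{Tr}(M_tK))\big).$$

**Algorithm 1.** *Inputs:* the cohort, the training data, the rank $r$, and $\epsilon\in(0,1]$.

1. Let $\widetilde K$ minimize $L$ over all symmetric matrices, and let $\widehat\Sigma=\frac1{2m}\sum_tu_tu_t^\top$.
2. Let $U,\Theta$ hold the top $r$ eigenvectors and eigenvalues of $\widehat\Sigma^{1/2}\widetilde K\widehat\Sigma^{1/2}$. Set $\widehat A=\widehat\Sigma^{-1/2}U\Theta^{1/2}$ and $\hat z_i=\widehat A^\top x_i$.
3. With $\hat a_t=\widehat A^\top u_t$ and $\hat b_t=\widehat A^\top v_t$, set
$$\widehat J=\frac1m\sum_t\sigma'(\hat a_t^\top\hat b_t)(6\hat a_t\hat a_t^\top+2\hat b_t\hat b_t^\top),\qquad \widehat G=\Big\{\xi:\xi^\top\widehat J\xi\le(1+\epsilon)\frac{p\log n}{m}\Big\}.$$
4. Set $c_{ij}=(1-1/\log n)\operatorname{dist}(\hat z_i-\hat z_j,\,2\widehat G)$.
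5. Return the shortest-path pseudometric $\widehat D$ of the complete graph with weights $c_{ij}$.

If a step is undefined, the algorithm returns $\widehat D\equiv0$.

### 4.1 Estimation Step

Step 1 is logistic regression. Step 2 truncates to rank $r$ after whitening, which makes the output invariant under invertible linear changes of the features.

### 4.2 Certification Step

Steps 3 and 4 surround each estimated position by a small ellipsoid. The quantity $\operatorname{dist}(\hat z_i-\hat z_j,2\widehat G)$ is the gap between the ellipsoids $\hat z_i+\widehat G$ and $\hat z_j+\widehat G$. Their size is calibrated to the $n^{1+o(1)}$ pairs of near neighbors, and the factor $1-1/\log n$ handles all other pairs. Step 5 returns the largest pseudometric below the weights, in $O(n^3)$ operations.

The ellipsoids have radius of order $\sqrt{p\log n/m}$, while neighbors are about $n^{-1/r}$ apart. These two scales meet when $m\asymp pn^{2/r}\log n$.

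## 5 Theoretical Results

Our main theorem says that $d_\alpha$ is both attainable and unimprovable.

**Theorem 1.** *Suppose that Assumption 1 holds and $m=\lceil\alpha pn^{2/r}\log n\rceil$. Fix $0<\alpha'<\alpha<\alpha''$ and $R,\eta>0$, and let $I_R=\{i:\|z_i\|\le R\}$.*

*(a) If $(1+\epsilon)\alpha'<\alpha$, then w.h.p. the output of Algorithm 1 is fair and*
$$\widehat D(i,j)\ge d_{\alpha'}(z_i,z_j)-\eta\qquad\text{for all }i,j\in I_R.$$

*(b) Fix any sequence $(\Sigma,A_0)$ satisfying Assumption 1. For every learner, even one that knows $\Sigma$ and $A_0$, there is a sequence $A_\star$ with $\|\Sigma^{1/2}(A_\star-A_0)\|\to0$ such that w.h.p. either the output is not fair, or*
$$\widehat D(i,j)\le d_{\alpha''}(z_i,z_j)+\eta\qquad\text{for all }i,j\in I_R.$$

Fairness in (a) is exact and holds on the whole cohort. The parameters $R$ and $\eta$ enter only in measuring how large $\widehat D$ is. In (b), a random $A_\star$ from one explicit prior works for all learners.

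The proof is in Appendix B.1 and B.2. For (b), we show that a learner who claims more than the gap between slightly smaller ellipsoids, on $n/\log n$ disjoint pairs, is w.h.p. wrong about one of them. So a fair output respects these gaps outside a set of $o(n)$ individuals. The learner chooses that set, but we show that no such set can block the fast paths of the percolation model.

**Corollary 2.** *In the setting of Theorem 1, let $r\ge2$ and*
$$\alpha_c=\frac1{2\pi}\big(\lambda_c^2\det(\Lambda J)\big)^{-1/r}.$$

*(i) Let $\alpha<\alpha_c$. For every learner there is a sequence $A_\star$ as in Theorem 1(b) such that w.h.p. a fair output has diameter at most $\eta$ on*
$$\{i: z_i^\top\Lambda^{-1}z_i\le r\log(\alpha_c/\alpha)\}.$$
*This set contains a fraction $\Pr[\chi^2_r\le r\log(\alpha_c/\alpha)]+o_P(1)$ of the cohort.*

*(ii) Let $\alpha>(1+\epsilon)\alpha_c$. There is $c>0$, independent of $R$ and $\eta$, such that w.h.p. Algorithm 1 is fair and $\widehat D\ge c\,d_{K_\star}-\eta$ on $I_R$.*

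*(iii) For every $\alpha$, and also for $r=1$, w.h.p. Algorithm 1 satisfies $\widehat D\ge(1-C\alpha^{-1/2})d_{K_\star}-\eta$ on the whole cohort. Here $C$ depends only on $\Lambda$.*

The individuals in (i) are the most typical ones, and their fraction tends to one as $\alpha\to0$. Allowing a larger constant $l$ does not help them, since (i) applies to the pseudometric induced with any fixed $l$.

Theorem 1 also determines the best attainable utility. Let $\operatorname{loss}_i:[0,1]\to[0,1]$ be 1-Lipschitz losses, which may depend on the cohort and on $A_0$. Let $\mathrm{OPT}(D)$ be the minimum of $\frac1n\sum_i\operatorname{loss}_i(f_i)$ subject to $|f_i-f_j|\le D(i,j)$. If pseudometrics satisfy $D'\ge D-\eta$ on a set $I$, then
$$\mathrm{OPT}(D')\le\mathrm{OPT}(D)+\eta+|I^c|/n.$$
Indeed, for $D$-feasible $f$, the rule $f_i'=\min\{1,\min_{j\in I}(f_j+D'(i,j))\}$ is $D'$-feasible and within $\eta$ of $f$ on $I$. So, up to arbitrarily small errors, Algorithm 1 achieves loss $\mathrm{OPT}(d_{\alpha'})$, and no fair learner can guarantee less than $\mathrm{OPT}(d_{\alpha''})$.

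The certification step is essential. Without it, the dependence on $n$ is at least squared, up to the logarithm.

**Proposition 3.** *Suppose that Assumption 1 holds and $pn^{2/r}\le m=o(pn^{4/r})$. Then*
$$\max_{i\ne j}\frac{\|\hat z_i-\hat z_j\|}{d_{K_\star}(x_i,x_j)}\to\infty\quad\text{in probability.}$$

Our last result shows that the exponent $2/r$ does not come from Gaussian features, growing dimension or random queries.

**Assumption 2.** The dimension $p>r$ is fixed. $\mathcal D$ has a density that is positive and continuous on an open convex set, zero elsewhere, and at most $Ce^{-c\|x\|}$ for some $C,c>0$.

**Theorem 4.** *Suppose that Assumption 2 holds, and fix $A_0\in\mathbb R^{p\times r}$ of rank $r$.*

*(a) Let $A_\star\to A_0$. Let $\widehat A$ be any estimator with $\min_{O\text{ orthogonal}}\|\widehat AO-A_\star\|\le\rho_n$ w.h.p., where $\rho_n=o(n^{-1/r})$. Let $\widehat D$ be the shortest-path pseudometric of the weights*
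$$\big(\|\widehat A^\top(x_i-x_j)\|-\rho_n(\|x_i\|+\|x_j\|)\big)_+.$$
*Then w.h.p. $\widehat D$ is fair and $\widehat D\ge(1-o(1))d_{K_\star}-o(1)$ on the whole cohort. If $m/n^{2/r}\to\infty$, steps 1 and 2 of Algorithm 1 give such an estimator.*

*(b) Let $m=O(n^{2/r})$. Allow each query to be either a fresh random triplet or a triplet chosen adaptively from a fixed bounded subset of $\mathbb R^p$. Suppose that a learner is fair w.h.p. along every sequence $A_\star\to A_0$. Then, when $A_\star=A_0$, for every $\eta>0$ there is w.h.p. a set of at least $(1-\eta)n$ individuals of $\widehat D$-diameter at most $\eta$.*

In (a), the estimator may be trained on the cohort itself. An estimator with the $O(1/n)$ error stated by Olson et al. (2026) therefore yields exact fairness after this correction whenever $r\ge2$. In (b), if $\mathcal D$ has bounded support, the learner may ask about any members of the cohort, in any order and repeatedly.

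## 6 Discussion

Estimating a similarity metric and protecting every individual under it have different costs. The second depends on how densely the cohort fills the $r$-dimensional space that the metric sees. When answers are scarce, the freedom to distinguish between people is lost first where the population is densest.

The results have three limits. They are asymptotic. The sharp constant is proved for Gaussian features, random triplets drawn independently of the cohort, and the range of $p$ in Assumption 1, while Theorem 4 gives only the order of the threshold. Finally, the lower bounds concern the original Lipschitz definition and a metric of rank less than $p$. If an additive violation $\gamma$ is acceptable, it suffices to estimate all distances to within $\gamma$. Our results quantify what that relaxation saves.

## A Organization of the Appendices

Appendix B proves the main results. It uses the geometric Lemmas 1–3 of Appendix C and the statistical Lemmas 4–7 of Appendix D.

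Throughout, $s=n^{-1/r}$ and $q=p-r$. Given a reference matrix $A_0$, we make a linear change of coordinates so that $x=(z,w)\in\mathbb R^r\times\mathbb R^q$ with $z=A_0^\top x$. For $E\in\mathbb R^{r\times q}$, define
$$A_E^\top=(I_r,\ E),\qquad K_E=A_EA_E^\top=\begin{pmatrix}I_r&E\\E^\top&E^\top E\end{pmatrix},\qquad z_i^E=z_i+Ew_i.$$
In the appendices, $z_i$ denotes $A_0^\top x_i$.

Under Assumption 1 we choose the coordinates so that $z\sim\mathcal N(0,\Lambda_n)$ and $w\sim\mathcal N(0,I_q)$ are independent, with $\Lambda_n\to\Lambda$. We write $J_n$ for the matrix $J$ computed from $\Lambda_n$, so that $J_n\to J$. For every budget considered under Assumption 1,
$$m\ge p^{21}\quad\text{and}\quad\log m=o(p). \tag{3}$$

## B Proofs of Main Theorems

### B.1 Proof of Theorem 1(a)

Take $A_0=A_\star$. By Lemma 5 we may write $\hat z_i=\widehat H(z_i+\widehat Ew_i)$, where
$$\|\widehat H-I\|=o_P(\log^{-2}n),\qquad \tfrac mp\widehat E\widehat E^\top\to J^{-1},\qquad \widehat J\to J$$
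in probability. These matrices depend only on the training data, on which we now condition. Then
$$\hat z_i-\hat z_j=\widehat H(z_i-z_j)+\xi_{ij},\qquad \xi_{ij}=\widehat H\widehat E(w_i-w_j).$$
The vectors $\xi_{ij}$ are independent of $z_1,\dots,z_n$. Each is centered Gaussian with covariance $\frac{2p}m(J^{-1}+o(1))$. Gaussian tail bounds give, w.h.p.,
$$\max_{i,j}\|\xi_{ij}\|\lesssim s,\qquad \max_i\|\hat z_i-z_i\|=o(1). \tag{4}$$

**Fairness.** Call a pair *near* if $\|z_i-z_j\|\le s\log^2n$. The expected number of near pairs is $O(n\log^{2r}n)$. For each pair,
$$\Pr[\xi_{ij}\notin2\widehat G]\le\Pr\big[\chi_r^2>2(1+\epsilon-o(1))\log n\big]=n^{-1-\epsilon+o(1)}.$$
By independence and a union bound, w.h.p. every near pair has $\xi_{ij}\in2\widehat G$. For these pairs,
$$\operatorname{dist}(\hat z_i-\hat z_j,2\widehat G)\le\|\widehat H(z_i-z_j)\|.$$
For every other pair, (4) gives $\|\hat z_i-\hat z_j\|\le(1+O(\log^{-2}n))\|z_i-z_j\|$. In both cases the factor $1-1/\log n$ absorbs the excess, so $\widehat D(i,j)\le c_{ij}\le\|z_i-z_j\|$.

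**Size.** Choose $\rho$ with $(1+\epsilon)/\alpha<\rho^2<1/\alpha'$. Then $\widehat G\subseteq\rho sG$ w.h.p. Let $T$ be the travel time for the grains $\hat z_i+\rho sG$.

A chain of individuals from $i$ to $j$ gives a polygonal path from $\hat z_i$ to $\hat z_j$. The path crosses the gap between consecutive ellipsoids by a shortest segment and otherwise stays inside them. Hence
$$\widehat D(i,j)\ge(1-1/\log n)\,T(\hat z_i,\hat z_j).$$
Given the training data, the $\hat z_i$ are i.i.d. centered Gaussians whose covariance tends to $\Lambda$. Apply Lemma 1 with $R+1$ and $\eta/2$. Together with (4) and the bound $d_{\alpha'}\le\|\cdot\|$, this proves the claim. ∎

### B.2 Proof of Theorem 1(b)

Let $A_\star=A_E$, where the columns of $E$ are independent $\mathcal N(0,\frac pmJ_n^{-1})$ vectors. The true positions are then $z_i^E$. Let $P$ be the joint law of $E$, all the data, and $\widehat D$. We show that the stated alternative holds w.h.p. under $P$. Since $\|E\|_F\le p^2/\sqrt m=o(1)$ w.h.p., averaging then gives a deterministic sequence $A_\star$.

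Fix $\rho$ with $1/\alpha''<\rho^2<1/\alpha$.

**Step 1: The remaining uncertainty is Gaussian.** The cohort and the learner's randomness are independent of $E$ and the training data. By Lemma 6, $P$ is therefore within $o(1)$ in total variation of the following law $Q$. The data and $\widehat D$ have the same law as under $P$, and
$$E=\overline E+\sqrt{\kappa/m}\,J_n^{-1/2}Z,\qquad \kappa=\frac p{p+1}.$$
Here $\overline E$ is a function of the training data, and $Z$ is a standard Gaussian $r\times q$ matrix independent of all the data and of $\widehat D$. Steps 2 and 3 work under $Q$. Put $\bar z_i=z_i+\overline Ew_i$.

For a pair $e=(i,j)$, let $\omega_e=(w_i-w_j)/\|w_i-w_j\|$ and $h_e=\sqrt{\kappa/m}\,\|w_i-w_j\|$. Then
$$z_i^E-z_j^E=\bar z_i-\bar z_j+h_eJ_n^{-1/2}Z\omega_e. \tag{5}$$
W.h.p., $|\|w_i\|^2-q|$ and $|\langle w_i,w_j\rangle|$ are $O(\sqrt{q\log n})$ for all $i\ne j$. On this event, uniformly over pairs $e$ and pairs $f$ disjoint from $e$,
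$$h_e^2=(1+o(1))\frac{2s^2}{\alpha\log n},\qquad|\langle\omega_e,\omega_f\rangle|\lesssim\sqrt{\frac{\log n}{p}}=o(1).$$

**Step 2: A fair output has few risky pairs.** Let $\eta_n\ge(\log n)^{-1/4}$ tend to zero slowly enough for the use of Lemma 7 below. Call $e=(i,j)$ *risky* if
$$\widehat D(i,j)>\operatorname{dist}(\bar z_i-\bar z_j,2\rho sG)+\eta_ns.$$
Choose a maximal family $\mathcal M$ of disjoint risky pairs by a fixed rule. This family is independent of $Z$.

Let $\xi_e$ be the point of $2\rho sG$ closest to $\bar z_i-\bar z_j$, and put $t_e=-J_n^{1/2}\xi_e/h_e$. Then
$$\|t_e\|^2\le(1+o(1))\,2\rho^2\alpha\log n,\qquad\text{where }\rho^2\alpha<1.$$
By (5),
$$\|z_i^E-z_j^E\|\le\operatorname{dist}(\bar z_i-\bar z_j,2\rho sG)+O\Big(\frac s{\sqrt{\log n}}\Big)\|Z\omega_e-t_e\|.$$
Suppose that $|\mathcal M|\ge n/\log n$. By Lemma 7 and Markov's inequality, with conditional probability $1-o(1)$ the last term is below $\eta_ns$ for some $e\in\mathcal M$. That pair violates fairness. So w.h.p. either $\widehat D$ is unfair or $|\mathcal M|<n/\log n$.

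**Step 3: The exceptional set.** Let $\mathcal B$ consist of the endpoints of $\mathcal M$ and all $i$ with $\|z_i^E-\bar z_i\|>\eta_ns$. Since $\mathbb E\|z_i^E-\bar z_i\|^2\lesssim s^2/\log n$, the expected number of the latter is $O(n/(\eta_n^2\log n))=O(\eta_n^2n)$. By maximality, every risky pair meets $\mathcal B$.

Hence w.h.p. either $\widehat D$ is unfair, or there is a set $\mathcal B$ with $|\mathcal B|\le3\eta_nn$ such that
$$\widehat D(i,j)\le\operatorname{dist}(z_i^E-z_j^E,2\rho sG)+3\eta_ns\qquad\text{for all }i,j\notin\mathcal B. \tag{6}$$
By the total variation bound, this alternative also holds w.h.p. under $P$.

**Step 4: From neighbors to all pairs.** Work under $P$ and condition on $E$ with $\|E\|_F\le p^2/\sqrt m$. The points $z_i^E$ are i.i.d., with a density that converges uniformly to $\phi$. Suppose that $\widehat D$ is fair and (6) holds. For each $k$, define the Lipschitz extension
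$$F_k(\zeta)=\min_j\big\{\widehat D(k,j)+\|\zeta-z_j^E\|\big\}. \tag{7}$$
This function is 1-Lipschitz. Fairness and the triangle inequality give $F_k(z_j^E)=\widehat D(k,j)$. In particular $|F_k(z_i^E)-F_k(z_j^E)|\le\widehat D(i,j)$. So every $F_k$ is admissible in the sense of Lemma 2, with the sequence $3\eta_n$.

Fix $a,b\in B(0,R)$ and a polygonal path between them whose cost in the definition of $d_{\alpha''}$ is at most $d_{\alpha''}(a,b)+\eta/4$. Since $(\alpha'')^{-r/2}<\rho^r$, we can split the path into finitely many segments, each contained in an open ball $\Omega$ with
$$\lambda_\Omega:=(\alpha'')^{-r/2}\sup_\Omega\phi<\rho^r\inf_\Omega\phi.$$
By Lemma 2, w.h.p. every admissible function changes along such a segment $[a',b']$ by at most $\mu_{\lambda_\Omega}(b'-a')$, plus an error as small as we like. By monotonicity of $\mu_\lambda$, this is at most the cost of the segment plus that error. Summing gives
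$$|F_k(b)-F_k(a)|\le d_{\alpha''}(a,b)+\eta/2\qquad\text{for all }k.$$
Apply this to all pairs in a finite $\eta/8$-net of $B(0,R)$. Since $F_k$ and $d_{\alpha''}$ are 1-Lipschitz, the bound extends to the whole ball with error $\eta$. Taking $k=i$, $a=z_i^E$ and $b=z_j^E$ finishes the proof. ∎

### B.3 Proof of Corollary 2

By the formula for the Gaussian density, $\alpha^{-r/2}\phi(z)\ge\lambda_c\sqrt{\det J}$ holds exactly when $z^\top\Lambda^{-1}z\le r\log(\alpha_c/\alpha)$.

(i) For $\alpha<\alpha''<\alpha_c$, (2) shows that $d_{\alpha''}$ vanishes on the convex set $\{z^\top\Lambda^{-1}z\le r\log(\alpha_c/\alpha'')\}$. Since $d_{\alpha''}\le\|\cdot\|$, its diameter on the ellipsoid in (i) tends to zero as $\alpha''\downarrow\alpha$. Apply Theorem 1(b). The stated fraction follows from the law of large numbers.

(ii) Choose $\alpha'$ with $\alpha_c<\alpha'<\alpha/(1+\epsilon)$. By (2), $\mu_{(\alpha')^{-r/2}\phi(0)}$ is a norm. By monotonicity, $d_{\alpha'}(a,b)\ge c\|a-b\|$. Apply Theorem 1(a).

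(iii) W.h.p. $\widehat G\subseteq B(0,\rho)$ with $\rho\lesssim\alpha^{-1/2}s$. Thus $c_{ij}\ge(1-1/\log n)(\|\hat z_i-\hat z_j\|-2\rho)_+$. Given the training data, apply Lemma 3 to the points $\hat z_i$ with all marks equal to 1. Conclude using (4) and $\max_i\|z_i\|=O_P(\sqrt{\log n})$. ∎

### B.4 Proof of Proposition 3

Take $A_0=A_\star$, and let $(i,j)$ be the closest pair among $z_1,\dots,z_n$. A constant fraction of these points lie in the unit cube. Partitioning that cube into equal cells and applying the birthday bound gives $\|z_i-z_j\|=O_P(n^{-2/r})$.

The choice of this pair is independent of the $w$'s and of the training data. By Lemma 5, the vector $\sqrt{m/(2p)}\,\xi_{ij}$ of Appendix B.1 converges in law to $\mathcal N(0,J^{-1})$, which has no atom at zero. Since $\sqrt{p/m}\gg n^{-2/r}$, the ratio $\|\widehat H(z_i-z_j)+\xi_{ij}\|/\|z_i-z_j\|$ tends to infinity in probability. ∎

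### B.5 Proof of Theorem 4

**(a)** W.h.p. the weight of every pair lies between
$$\big(d_{K_\star}(x_i,x_j)-2\rho_n(\|x_i\|+\|x_j\|)\big)_+\quad\text{and}\quad d_{K_\star}(x_i,x_j).$$
The upper bound gives fairness. For the lower bound, apply Lemma 3 to the points $A_\star^\top x_i$, with marks $c\|x_i\|/2$ and $\rho=4\rho_n/c$. Its hypothesis holds because $A_\star\to A_0$ and the integrals of $e^{-c\|x\|/2}$ over $q$-dimensional affine subspaces are uniformly bounded. No independence between $\widehat A$ and the cohort is used.

For the last claim, $(u_t,v_t)$ has a density, so the expected Hessian of $L$ at $K_0$ is positive definite. In fixed dimension, the Hessian of $L$ is then w.h.p. bounded below on a fixed neighborhood of $K_0$. Also $\nabla L(K_\star)=O_P(m^{-1/2})$. Convexity gives $\widetilde K-K_\star=O_P(m^{-1/2})$.

The matrix $\widehat\Sigma$ converges to a positive definite limit, and $\widehat\Sigma^{1/2}K_\star\widehat\Sigma^{1/2}$ has rank $r$. So truncation preserves this rate. The rate passes to $\widehat A$, up to rotation, because the $r$-th singular value of $A_\star$ is bounded below. Take $\rho_n=(mn^{2/r})^{-1/4}$.

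**(b)** Let $E=sZ$, with $Z$ a standard Gaussian $r\times q$ matrix. Under $P$, let the responses come from $K_E$. Under $Q$, let them come from $K_0$, so that $E$ is independent of everything the learner sees. Let $\mathcal U$ be the event that $\widehat D$ is not fair for $K_E$. Since $E\to0$ in probability, the hypothesis gives $P(\mathcal U)\to0$.

The Kullback–Leibler divergence between Bernoulli laws with means $\sigma(t)$ and $\sigma(t')$ is at most $(t-t')^2/8$. The chain rule gives
$$\mathrm{KL}(Q\|P)\le\frac18\sum_{t=1}^m\mathbb E_Q\|M_t\|_F^2\;\mathbb E\|K_E-K_0\|_F^2\lesssim ms^2=O(1).$$
By data processing, $Q(\mathcal U)\log(1/P(\mathcal U))\le\mathrm{KL}(Q\|P)+\log2$. Hence $Q(\mathcal U)\to0$.

Fix $\theta\in(0,1)$. Let $\mathcal B$ contain every $i$ such that either $\|w_i\|>1/\theta$, or some $j\ne i$ has both $\|z_i-z_j\|\le s/\theta$ and $\|w_i-w_j\|<\theta^{r+2}$. The density bound gives $\mathbb E|\mathcal B|\lesssim\theta^2n$.

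Let $\mathcal W_\theta$ be the event that some $i,j\notin\mathcal B$ have $\|z_i-z_j\|\le s/\theta$ and $\widehat D(i,j)>\theta s$. On this event, select one such pair by a fixed rule. Under $Q$, given the cohort and $\widehat D$, the vector $(z_i^E-z_j^E)/s$ is an isotropic Gaussian. Its mean has norm at most $1/\theta$, and its standard deviation lies in $[\theta^{r+2},2/\theta]$. It therefore has norm at most $\theta$ with probability at least some $c(\theta)>0$, and in that case $\mathcal U$ occurs. So
$$Q(\mathcal W_\theta)\le Q(\mathcal U)/c(\theta)\to0.$$
This holds for each fixed $\theta$, and hence along some sequence $\theta=\eta_n\to0$. Along that sequence, $|\mathcal B|\le\eta_nn$ w.h.p.

Under $Q$, the learner runs exactly as it does when $A_\star=A_0$, so w.h.p. its output is also fair for $K_0$. The functions (7), built from the points $z_i$, are then admissible in Lemma 2, with $G$ the unit ball and every $\rho>0$.

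The density of $z$ is positive and lower semicontinuous on an open convex set of full mass. It is therefore bounded below on a bounded open convex set $\Omega$ of mass at least $1-\eta/2$. Taking $\rho$ large allows $\lambda$ in Lemma 2 to be arbitrarily large, and $\mu_\lambda\to0$ uniformly on bounded sets as $\lambda\to\infty$. So w.h.p. $\widehat D\le\eta$ on $\{i:z_i\in\Omega\}$, a set of at least $(1-\eta)n$ individuals. ∎

## C Key Lemmas

We use a standard *Poisson comparison*. Let $n$ i.i.d. points have density at most $\phi_0$ on a set $\Omega$, and let $\nu>\phi_0$. They can be coupled with a Poisson process of intensity $n\nu$ that w.h.p. contains all their points in $\Omega$. If instead the density is at least $\phi_0$ on $\Omega$ and $\nu<\phi_0$, the reverse inclusion can be arranged. To see this, take a Poisson number of samples with mean $(1\pm\delta)n$ for small $\delta$, and then add points or thin. Both statements are uniform over the density.

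**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. $\mathcal N(0,\Lambda_n)$ with $\Lambda_n\to\Lambda$. Let $\rho^2<1/\alpha'$, and let $T$ be the travel time for the grains $\zeta_i+\rho sG$. For all $R,\eta>0$, w.h.p. $T(a,b)\ge d_{\alpha'}(a,b)-\eta$ for all $a,b\in B(0,R)$.*

*Proof.* Put $\lambda(z)=(\alpha')^{-r/2}\phi(z)$. This tends to zero at infinity, and $\mu_\lambda$ is a norm for small $\lambda$. So there is $R'>R$ such that
$$d_{\alpha'}(a,b')\ge2R\qquad\text{whenever }\|a\|\le R\text{ and }\|b'\|=R'.$$
Choose $h\le\eta/2$ so small that, for every $o\in B(0,R')$,
$$\nu_o:=\inf_{B(o,3h)}\lambda>\rho^r\sup_{B(o,3h)}\phi.$$
Cover $B(0,R')$ by finitely many balls $B(o,h)$ centered in it, and fix one of them.

By Poisson comparison, w.h.p. the sample points in $B(o,3h)$ belong to a Poisson process of intensity $n\nu_o/\rho^r$. By (1) and scaling, the travel time from $a'$ to $b'$ for this process, with grains $\rho sG$, converges in probability to $\mu_{\nu_o}(b'-a')$. The convergence is uniform on $B(o,2h)$, because both functions are 1-Lipschitz in each argument.

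For large $n$, only grains centered in $B(o,3h)$ meet $B(o,2h)$. Moreover, $\mu_{\nu_o}$ is either a norm or zero. So for any fixed $\theta\in(0,1)$, w.h.p. every path in $B(o,2h)$ whose endpoints $a',b'$ are at distance $h$ takes time at least
$$(1-\theta)\mu_{\nu_o}(b'-a')\ge(1-\theta)d_{\alpha'}(a',b').$$
The last inequality uses the straight segment and the monotonicity of $\mu_\lambda$. W.h.p. this holds for all balls of the cover.

Now take any path from $a$ to $b$, and stop it if it reaches the sphere of radius $R'$. Its final point $b'$ satisfies $d_{\alpha'}(a,b')\ge d_{\alpha'}(a,b)$. Cut the path each time it first reaches distance $h$ from the previous cut. Every piece except the last is of the kind just considered, and the last has endpoints within distance $h$. By the triangle inequality, the total time is at least $(1-\theta)(d_{\alpha'}(a,b)-h)$. Choose $\theta\le\eta/(4R)$. ∎

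**Lemma 2.** *Let $G$ be any centered ellipsoid, with time constants $\mu_\lambda$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with density at least $\phi_0>0$ on a bounded open convex set $\Omega$. Fix $\rho>0$, $0<\lambda<\rho^r\phi_0$, and a positive sequence $\eta_n\to0$.*

*Call $F:\mathbb R^r\to\mathbb R$ admissible if it is 1-Lipschitz and there is a set $\mathcal B$ with $|\mathcal B|\le\eta_nn$ such that*
$$|F(\zeta_i)-F(\zeta_j)|\le\operatorname{dist}(\zeta_i-\zeta_j,2\rho sG)+\eta_ns$$
*for all $i,j\notin\mathcal B$ with $\|\zeta_i-\zeta_j\|\le s/\eta_n$.*

*Then for every $\eta>0$, w.h.p. all admissible $F$ satisfy*
$$|F(b)-F(a)|\le\mu_\lambda(b-a)+\eta\qquad\text{for all }a,b\in\Omega.$$
*The probability bound is uniform over the density.*

*Proof.* By the Lipschitz property, a finite net and the symmetry $F\mapsto-F$, it suffices to prove $F(b)-F(a)\le\mu_\lambda(v)+4\eta$ for one fixed pair, where $v=b-a$. Let $\Pi$ be a Poisson process of intensity $\lambda/\rho^r$. Couple it so that w.h.p. every point of $s\Pi\cap\Omega$ is a sample point.

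*A local cost.* Given $\ell$, $N$ and $\xi\in\mathbb R^r$, let $\tau(\xi)$ be the minimum of $\ell\|v\|$ and all the sums
$$\|\xi-\pi_1\|+\sum_{l=1}^{k-1}\operatorname{dist}(\pi_{l+1}-\pi_l,2\rho G)+\|\pi_k-\xi-\ell v\|,$$
where $1\le k\le N$ and $\pi_1,\dots,\pi_k\in\Pi\cap B(\xi,N)$.

Let $T$ be the travel time for the grains $\Pi+\rho G$. Given a path from $0$ to $\ell v$, record the first grain it meets, skip to its last visit to that grain, record the next grain it meets, and continue. The recorded grains are distinct, and the path is uncovered between them. So, as $N\to\infty$, $\tau(0)$ decreases to a limit that is at most $T(0,\ell v)+\operatorname{diam}(\rho G)$. By (1) and bounded convergence, we can fix first $\ell$ and then $N$ so that
$$\mathbb E\tau(0)\le\ell(\mu_\lambda(v)+\eta).$$

Suppose that $B(\zeta,Ns)\subset\Omega$ and that this ball contains no $\zeta_i$ with $i\in\mathcal B$. For large $n$ we have $2N\le1/\eta_n$, so admissibility gives
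$$F(\zeta+\ell sv)-F(\zeta)\le s\big(\tau(\zeta/s)+N\eta_n\big). \tag{8}$$
For any $\zeta$, the left side is at most $\ell s\|v\|$. The set of $\zeta$ within distance $Ns$ of a point indexed by $\mathcal B$ has volume $O(|\mathcal B|N^rs^r)=O(\eta_n)$, whatever $\mathcal B$ is.

*Averaging over parallel paths.* Choose $0<h\le\eta$ so that the $2h$-neighborhood of $[a,b]$ lies in $\Omega$. Let $k_n=\lfloor1/(\ell s)\rfloor$. For $0\le k<k_n$, let $\bar\tau_k$ be the average of $\tau(\zeta/s+k\ell v)$ over $\zeta\in B(a,h)$.

Telescope $F$ along the points $\zeta+k\ell sv$, apply (8) where it is available, and average over $\zeta\in B(a,h)$. This gives
$$F(b)-F(a)\le2h+\ell s\|v\|+s\sum_{k<k_n}\big(\bar\tau_k+O(\eta_n)\big).$$
The right side does not depend on $F$ or $\mathcal B$.

The field $\tau$ is bounded and stationary, and its values at distance more than $2N$ are independent. So each $\bar\tau_k$ has mean $\mathbb E\tau(0)$ and variance $O(1/n)$. Since $sk_n\to1/\ell$, the right side converges in probability to $2h+\mathbb E\tau(0)/\ell\le\mu_\lambda(v)+3\eta$. ∎

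**Lemma 3.** *Let $(\zeta_i,g_i)\in\mathbb R^r\times[0,\infty)$ be i.i.d. points with marks, and suppose that the measure $\mathbb E[e^{g_1}\mathbb 1\{\zeta_1\in\cdot\}]$ has density at most $C_0$. There is $C=C(C_0,r)$ such that, with probability at least $1-1/n$, the shortest-path pseudometric of the weights $(\|\zeta_i-\zeta_j\|-\rho(g_i+g_j))_+$ is at least*
$$(1-C\rho/s)\|\zeta_i-\zeta_j\|-4\rho\log n$$
*for all $i,j$ and all $\rho>0$.*

*Proof.* Choose $\theta$ with $C_0\int e^{-\theta\|\xi\|}d\xi=1/2$. For a chain of distinct indices $i_0,\dots,i_k$ with $k\ge1$, let $\operatorname{len}=\sum_{l=1}^k\|\zeta_{i_l}-\zeta_{i_{l-1}}\|$. Integrating from the last point backward gives
$$\mathbb E\exp\Big(\sum_{l=1}^kg_{i_l}-\frac\theta s\operatorname{len}\Big)\le(2n)^{-k}.$$
There are at most $n^{k+1}$ chains with $k$ steps, so these expectations sum to at most $n$. By Markov's inequality, with probability at least $1-1/n$, every chain satisfies
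$$\sum_{l=1}^kg_{i_l}\le(\theta/s)\operatorname{len}+2\log n.$$
Apply this to a chain and to its reversal. The total weight of the chain is then at least $(1-2\theta\rho/s)\operatorname{len}-4\rho\log n$. Take $C=2\theta$. If $C\rho>s$, the claim is trivial. Otherwise it follows from $\operatorname{len}\ge\|\zeta_{i_0}-\zeta_{i_k}\|$. ∎

## D Technical Lemmas

Lemmas 4–6 use Assumption 1, the bounds (3) and the coordinates of Appendix A. Put $\delta=p^2/\sqrt m$.

Write $u_t=(a_t,u_t')$ and $v_t=(b_t,v_t')$. The four vectors $a_t,b_t,u_t',v_t'$ are independent centered Gaussians, with covariances $2\Lambda_n$, $6\Lambda_n$, $2I_q$ and $6I_q$. For a symmetric matrix $\Delta$ in block form,
$$\operatorname{Tr}(M_t\Delta)=a_t^\top\Delta_{11}b_t+a_t^\top\Delta_{12}v_t'+b_t^\top\Delta_{12}u_t'+u_t'^\top\Delta_{22}v_t'. \tag{9}$$
Define
$$\beta_t=\mathbb 1\{y_t=1\}-\sigma(a_t^\top b_t),\qquad S=\frac1m\sum_t\beta_t\big(a_tv_t'^\top+b_tu_t'^\top\big).$$
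If $\Delta$ has zero diagonal blocks, then $\langle\nabla L(K_0),\Delta\rangle=-\langle S,\Delta_{12}\rangle$.

At the matrix $K_\star$ that generates the responses, $\nabla L$ is an average of independent centered terms of norm at most $\|M_t\|_F$. Hence
$$\|\nabla L(K_\star)\|_F=O_P(p/\sqrt m). \tag{10}$$

**Lemma 4.** *Let $\mathcal I=\mathbb E\nabla^2L(K_0)$, acting on symmetric matrices with the Frobenius norm. Its eigenvalues are bounded above and below by positive constants. It has no cross terms between $\Delta_{11}$, $\Delta_{12}$ and $\Delta_{22}$, and its quadratic form on the off-diagonal block is $\operatorname{Tr}(\Delta_{12}^\top J_n\Delta_{12})$. Whatever the responses are, w.h.p.*
$$\sup_{\|K-K_0\|_F\le2\delta}\|\nabla^2L(K)-\mathcal I\|\lesssim p^5/\sqrt m.$$

*Proof.* The Hessian is
$$\nabla^2L(K)[\Delta,\Delta]=\frac1m\sum_t\sigma'(\operatorname{Tr}(M_tK))\operatorname{Tr}(M_t\Delta)^2,$$
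which does not involve the responses. Changing the signs of $u_t'$ and $v_t'$ shows that the four terms of (9) are orthogonal under the weight $\sigma'(a_t^\top b_t)$. Therefore
$$\mathcal I[\Delta,\Delta]=\mathbb E\big[\sigma'(a_t^\top b_t)(a_t^\top\Delta_{11}b_t)^2\big]+\operatorname{Tr}(\Delta_{12}^\top J_n\Delta_{12})+12\,\mathbb E[\sigma'(a_t^\top b_t)]\,\|\Delta_{22}\|_F^2.$$
Since $r$ is fixed and $\Lambda_n\to\Lambda\succ0$, this is comparable to $\|\Delta\|_F^2$.

The expected squared Hilbert–Schmidt norm of $\nabla^2L(K_0)-\mathcal I$ is at most $\mathbb E\|M_t\|_F^4/m\lesssim p^4/m$. By (3), w.h.p. $\max_t\|M_t\|_F\lesssim p$. Since $|\sigma''|\le1$, the Hessian then varies by $O(p^3\delta)$ on the stated ball. ∎

**Lemma 5.** *Let $A_\star=A_0$. The output of Algorithm 1 is unaffected by the change of coordinates and by rotations $\widehat A\mapsto\widehat AO$. After such a rotation, w.h.p. $\widehat A^\top=\widehat H(I_r,\ \widehat E)$, where*
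$$\|\widehat H-I\|=O_P(p/\sqrt m),\qquad\tfrac mp\widehat E\widehat E^\top\to J^{-1},\qquad\widehat J\to J\quad\text{in probability.}$$

*Proof.* The columns of $V=\widehat\Sigma^{1/2}U$ span the top eigenspace of $\widehat\Sigma\widetilde K$, and
$$\widehat A\widehat A^\top=\widetilde KV(V^\top\widetilde KV)^{-1}V^\top\widetilde K. \tag{11}$$
The right side depends on $V$ only through its range. An invertible map $x\mapsto\Gamma x$ sends $\widetilde K$ to $\Gamma^{-\top}\widetilde K\Gamma^{-1}$ and this range to its image under $\Gamma$. So all embedded points are unchanged up to a common rotation. That rotation also acts on $\widehat G$, and leaves every $c_{ij}$ unchanged.

*The convex estimator.* By (10), $\|\nabla L(K_0)\|_F=o_P(\delta)$. By Lemma 4 and convexity, w.h.p. $L$ has a unique minimizer $\widetilde K=K_0+\Delta$, with
$$\|\Delta\|_F=O_P(p/\sqrt m),\qquad\Delta=-\mathcal I^{-1}\nabla L(K_0)+O_P(p^6/m).$$
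The block structure of $\mathcal I$ gives $\Delta_{12}=J_n^{-1}S+O_P(p^6/m)$.

*Truncation.* We have $\|\widehat\Sigma-\Sigma\|=O_P(p/\sqrt m)$ and $\Sigma^{1/2}K_0\Sigma^{1/2}=\operatorname{diag}(\Lambda_n,0)$. By the Davis–Kahan theorem, we may replace $V^\top$ in (11) by $(I_r,\ W)$ with $\|W\|=O_P(p/\sqrt m)$. Then
$$V^\top\widetilde K=\big(I_r+O_P(p/\sqrt m),\ \ \Delta_{12}+O_P(p^2/m)\big).$$
Hence $\widehat A^\top=\widehat H(I_r,\ \widehat E)$, where $\widehat E=J_n^{-1}S+O_P(p^6/m)$ and $\widehat H^\top\widehat H=I_r+O_P(p/\sqrt m)$. Rotate so that $\widehat H$ is positive definite.

*Limits.* Under $K_0$, the variables $(a_t,b_t,y_t)$ are independent of $(u_t',v_t')$. Given the former, the $q$ columns of $\sqrt mS$ are i.i.d. centered Gaussians with covariance
$$\frac1m\sum_t\beta_t^2(6a_ta_t^\top+2b_tb_t^\top).$$
This tends to $J$, because $\mathbb E[\beta_t^2\mid a_t,b_t]=\sigma'(a_t^\top b_t)$. Since $q\to\infty$ and $q/p\to1$, we get $\frac mpSS^\top\to J$. By (3), $p^6/m=o(\sqrt{p/m})$, which gives the limit for $\widehat E$.

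Finally, $\max_t(\|\hat a_t-a_t\|+\|\hat b_t-b_t\|)=O_P(p^{3/2}/\sqrt m)=o_P(1)$. The summand defining $\widehat J$ has a polynomially bounded gradient, so $\widehat J\to J$ by the law of large numbers. ∎

**Lemma 6.** *Let $A_\star=A_E$, where the columns of $E$ are independent $\mathcal N(0,\frac pmJ_n^{-1})$ vectors. Put $\kappa=p/(p+1)$ and $\overline E=\kappa J_n^{-1}S$. Consider the Gaussian law with mean $\overline E$ and independent columns of covariance $\kappa J_n^{-1}/m$. Its expected total variation distance from the posterior of $E$, given the training data, tends to zero.*

*Proof.* We have $\|E\|_F=O_P(p/\sqrt m)=o_P(\delta)$. Hence the posterior gives mass $1-o_P(1)$ to the ball $\{\|E'\|_F\le\delta\}$. By (10) and Lemma 4,
$$\|\nabla L(K_0)\|_F\le\|\nabla L(K_E)\|_F+O_P(\|K_E-K_0\|_F)=O_P(p/\sqrt m).$$
So $\|\overline E\|_F=o_P(\delta)$, and the Gaussian law also gives mass $1-o_P(1)$ to that ball.

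For $E'$ in the ball, $K_{E'}-K_0$ has off-diagonal block $E'$ and a lower diagonal block of Frobenius norm at most $\delta^2$. Taylor's theorem and Lemma 4 give, uniformly on the ball,
$$mL(K_{E'})-mL(K_0)=-m\langle S,E'\rangle+\frac m2\operatorname{Tr}(E'^\top J_nE')+O_P\Big(m\delta^2\Big[\frac p{\sqrt m}+\delta^2+\frac{p^5}{\sqrt m}\Big]\Big).$$
The error is $O_P(p^9/\sqrt m)$, which is $o_P(1)$ by (3).

The prior density is proportional to $\exp(-\frac m{2p}\operatorname{Tr}(E'^\top J_nE'))$. Completing the square shows that, on the ball, the posterior density and the stated Gaussian density are proportional up to a uniform factor $1+o_P(1)$. Both laws give the ball mass $1-o_P(1)$, so their total variation distance is $o_P(1)$. It is bounded, so its expectation tends to zero. ∎

**Lemma 7.** *Fix $\epsilon\in(0,1)$ and a sequence $\theta_n\to0$. Let $\omega_1,\dots,\omega_N\in\mathbb R^q$ be unit vectors with $N\ge n/\log n$ and $|\langle\omega_e,\omega_f\rangle|\le\theta_n$ for $e\ne f$. Let $t_e\in\mathbb R^r$ satisfy $\|t_e\|^2\le2(1-\epsilon)\log n$. If $Z$ is a standard Gaussian $r\times q$ matrix, then, uniformly over these choices,*
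$$\mathbb E\min_e\|Z\omega_e-t_e\|=o(\sqrt{\log n}).$$

*Proof.* Let $X$ count the events $\{\|Z\omega_e-t_e\|\le1\}$ that occur. Each has probability at least $n^{-1+\epsilon-o(1)}$, so $\mathbb EX\to\infty$.

For $e\ne f$, put $c=\langle\omega_e,\omega_f\rangle$. The joint density of $(Z\omega_e,Z\omega_f)$ at $(g,g')$, divided by the product of the marginal densities, is
$$(1-c^2)^{-r/2}\exp\Big(\frac{2c\langle g,g'\rangle-c^2(\|g\|^2+\|g'\|^2)}{2(1-c^2)}\Big).$$
When $\|g-t_e\|\le1$ and $\|g'-t_f\|\le1$, this is at most $2n^{C\theta_n}$ for large $n$. Thus $\mathbb EX^2\le\mathbb EX+2n^{C\theta_n}(\mathbb EX)^2$, and
$$\Pr[X\ge1]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\tfrac13n^{-C\theta_n}.$$

The function $\Phi(Z)=\min_e\|Z\omega_e-t_e\|$ is 1-Lipschitz in the Frobenius norm. Gaussian concentration gives $\Pr[\Phi\le\mathbb E\Phi-t]\le e^{-t^2/2}$ for $t\ge0$. Since $\Pr[\Phi\le1]\ge\frac13n^{-C\theta_n}$, we conclude that
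$$\mathbb E\Phi\le1+\sqrt{2C\theta_n\log n+2\log3}=o(\sqrt{\log n}).\qquad∎$$
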